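\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Zad}{\mathbb{Z}_{ad}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{#1}\ }

\title{Fractional semilinear optimal control: global minimizers and a complexity threshold at $s=1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimization of a nonconvex optimal control problem governed by $(-\Delta)^su+a(\cdot,u)=z$ on a bounded Lipschitz domain of $\R^n$, $n\ge2$. The operator is the integral fractional Laplacian, $a$ is nondecreasing in $u$, and the control acts on the whole domain at a quadratic cost. Our smoothness and growth assumptions allow $a=u^3$ with a tracking functional and involve no smallness condition. Suppose that $s\le1/2$ and that the control bounds are wide enough to be inactive. We prove that the globally optimal states are totally ordered and obey a comparison principle. If $t\int u$ is subtracted from the cost, then for almost every $t\in[-1,1]$ the minimizer is unique and satisfies the second order sufficient condition. One minimum cut yields a control whose cost is within $\epsilon$ of the global minimum, in time polynomial in $1/\epsilon$ and in the magnitude of the data. For $s>1/2$, in contrast, optimal states need not be ordered, and approximating the optimal value is NP-hard, even with a tracking functional and inactive bounds. With fixed bounds it is NP-hard for every $s\in(0,1)$. The complexity statements refer to rational $s$ and to polytopes with rational vertices.
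\end{abstract}

\noindent\textbf{Key words.} optimal control, integral fractional Laplacian, global optimization, submodularity, second order conditions, error estimates, NP-hardness.

\smallskip
\noindent\textbf{AMS subject classifications.} 35R11, 49K20, 49M25, 65N15, 68Q17, 90C26.

\section{Introduction}
The subject of this paper is the \emph{global} solution of a distributed control problem for a fractional semilinear elliptic equation. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $\alpha>0$ and $s\in(0,1)$. The problem is to minimize
\begin{equation}\label{eq:cost}
J(u,z):=\int_\Omega L(x,u(x))\dd x+\frac\alpha2\int_\Omega|z(x)|^2\dd x
\end{equation}
among the pairs that satisfy the \emph{state equation}
\begin{equation}\label{eq:state}
(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\Omega^c:=\R^n\setminus\Omega,
\end{equation}
and the \emph{control bounds} $\mathfrak a\le z\le\mathfrak b$. The function $a$ is nondecreasing in $u$, and $L$ need not be convex. Section \ref{sec:assumptions} lists the precise assumptions. They cover the model case $a=u^3$, $L=\frac12(u-u_d)^2$, for every $u_d\in L^\infty(\Omega)$ and every $\alpha>0$.

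The operator in \eqref{eq:state} is the integral fractional Laplacian. It has the symbol $|\xi|^{2s}$ and the representation
\begin{equation}\label{eq:kernel}
\begin{gathered}
(-\Delta)^sv(x)=\mathrm{p.v.}\int_{\R^n}(v(x)-v(y))\,\mathsf k(x-y)\dd y,\\
\mathsf k(x)=\frac{C(n,s)}{|x|^{n+2s}},\qquad C(n,s)=\frac{2^{2s}s\,\Gamma(s+\frac n2)}{\pi^{n/2}\,\Gamma(1-s)}.
\end{gathered}
\end{equation}

The numerical analysis of this problem began with Ot\'arola \cite{O22}, who derived first and second order optimality conditions and finite element error estimates. The restrictions $n\le3$ and $s>n/4$ of that work were removed in \cite{O23}; see \cite{BFOQ,OS} for sparse and pointwise tracking variants. This theory takes two things for granted. The convergence theorem \cite[Theorem 7.2]{O22} starts from global minimizers of nonconvex discrete problems, and offers no way to find them. The error estimates assume a second order sufficient condition at the unknown solution. Both difficulties are familiar from the case $s=1$. There, minimizers need not be unique and local minimizers need not be global \cite{Pighin}. A stationary point is known to be globally optimal if its adjoint state is small enough \cite{ADH}, and quantitative criteria for second order sufficiency are given in \cite{FJ}. General branch-and-bound methods \cite{HC} come with no running time bound that is polynomial in the data and the accuracy.

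We show that the difficulty of the global problem depends on the order of the operator, and that it changes exactly at $s=1/2$. Eliminating the control turns \eqref{eq:cost} into
\begin{equation}\label{eq:E}
E(u):=\int_\Omega L(x,u)\dd x+\frac\alpha2\int_\Omega|(-\Delta)^su+a(x,u)|^2\dd x.
\end{equation}
The Euler--Lagrange equation of $E$ has order $4s$. If $4s\le2$, then $E$, although not convex, turns out to be \emph{submodular}. We call the control bounds \emph{wide} if $[\mathfrak a,\mathfrak b]$ contains an a priori range $[-R,R]$ of the optimal controls; $R$ is polynomial in the data. Under the assumptions of section \ref{sec:assumptions}, our results are as follows.

\begin{enumerate}[label=(\roman*)]
\item \emph{Order structure:} Let $s\le1/2$ and let the bounds be wide. Any two globally optimal states are ordered, and raising the desired state raises every optimal state (Theorem \ref{thm:order} and Proposition \ref{pro:growth}). The ordering fails for every $s>1/2$ (Theorem \ref{thm:unordered}).

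\item \emph{Second order conditions:} In the same setting, subtract $t\int_\Omega u$ from the cost, with $|t|\le1$. For a tracking functional, this means replacing $u_d$ by $u_d+t$. The minimizer is unique for all but countably many $t$ and satisfies the second order sufficient condition for almost every $t$ (Theorem \ref{thm:second} and Proposition \ref{pro:growth}).

\item \emph{Global solution in polynomial time:} In the same setting, we construct a discrete problem that is solved exactly by one minimum cut, and we bound the error in the cost without any second order condition. An $\epsilon$-optimal control is obtained in time polynomial in $1/\epsilon$, $1/\alpha$, and the bounds on the data (Theorems \ref{thm:cut}--\ref{thm:poly}).

\item \emph{Hardness:} For every $s>1/2$, approximating the optimal value is NP-hard, even with wide bounds and a tracking functional. For fixed bounds, which may be active, it is NP-hard for every $s\in(0,1)$ (Theorem \ref{thm:hard}). In these statements $a$ and $L$ are part of the input.
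\end{enumerate}
The running times in (iii) and (iv) refer to the model of section \ref{sec:model}, in which $s$ is rational and $\Omega$ is a polytope. Unless $\mathrm P=\mathrm{NP}$, the problem with wide bounds is therefore tractable if and only if $s\le1/2$.

Several ingredients come from earlier work. The effect of truncation on the seminorm of $H^\sigma(\R^n)$ is reversed as $\sigma$ crosses $1$ \cite{MN,AJS}; our threshold is the case $\sigma=2s$ of this fact. Monotonicity of the minimizers of submodular functions goes back to Topkis \cite{Topkis}, and generic second order conditions to Spingarn and Rockafellar \cite{SR}. The reduction of pairwise submodular energies to minimum cuts is classical \cite{PR,Ishikawa,SF}; see \cite{Bach} for continuous variables. Encoding independent sets by spin energies follows Barahona \cite{Barahona}. Submodularity and supermodularity have been used for semilinear equations in \cite{BKM,MP}, with respect to the \emph{source term} and for convex or concave nonlinearities. We use the lattice of \emph{states} instead, and of the shape of $a$ we need only monotonicity.

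Section \ref{sec:notation} fixes the setting. Section \ref{sec:state} proves the truncation inequality on which the positive results rest, and section \ref{sec:control} applies it to the control problem. Sections \ref{sec:approx} and \ref{sec:global} treat the discretization. Section \ref{sec:hard} contains the negative results.

\section{Notation and preliminaries}\label{sec:notation}
Functions on $\Omega$ are extended by zero, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\R^n)$. We write $u\vee v$ and $u\wedge v$ for the pointwise maximum and minimum, $v^\pm:=(\pm v)\vee0$, and $T_Rv:=(-R)\vee(v\wedge R)$. Primes on $a$ and $L$ denote derivatives in $u$. We fix a radial mollifier $\varrho$ supported in the ball of radius $1/2$, and put $\varrho_\tau:=\tau^{-n}\varrho(\cdot/\tau)$.

The constants $C$, and those hidden in $\lesssim$, depend only on $n$, $s$, $\Omega$, and exponents that have been fixed. The magnitude of the data is measured by one number $\Lambda\ge1$. \emph{The letter $K$ denotes a quantity of the form $C\Lambda^C$}, which may change from line to line.

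\subsection{Assumptions}\label{sec:assumptions}
The functions $a,L:\Omega\times\R\to\R$ are measurable in $x$ and of class $C^2$ in $u$. For a fixed $k\ge0$, for a.e.\ $x$, and for all $u$, we assume:
\begin{enumerate}[label=(A.\arabic*)]
\item $\Lambda^{-1}\le\alpha\le\Lambda$, \ $|a(x,0)|+|L(x,0)|\le\Lambda$, \ and $a'\ge0$.
\item $|L'|\le\Lambda(1+|u|)$, \ $L\ge-\Lambda(1+|u|)$, \ and $a'+|a''|+|L''|\le\Lambda(1+|u|)^k$.
\end{enumerate}
Most proofs are carried out under a condition that is stronger than (A.2):
\begin{enumerate}[label=(B)]
\item $a'+|a''|+|L'|+|L''|\le\Lambda$.
\end{enumerate}
Section \ref{sec:growth} reduces (A.2) to (B).

\subsection{Function spaces and operators}
Let $\tilde H^s(\Omega)$ consist of the functions in $H^s(\R^n)$ that vanish a.e.\ in $\Omega^c$. On $H^s(\R^n)$ we set $\mathcal A(v,w):=\int|\xi|^{2s}\hat v\overline{\hat w}\dd\xi$ and $\|v\|_s^2:=\mathcal A(v,v)$. The Sobolev inequality reads $\|v\|_{L^{2n/(n-2s)}}\lesssim\|v\|_s$.

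We distinguish two operators. The first, $B$, is $(-\Delta)^s$ on $L^2(\R^n)$, with domain $H^{2s}(\R^n)$. The second, $A$, is the positive self-adjoint operator in $L^2(\Omega)$ defined by the form $\mathcal A$ on $\tilde H^s(\Omega)$. If $v\in H^{2s}(\R^n)$ vanishes in $\Omega^c$, then $v\in D(A)$ and $Av=(Bv)|_\Omega$.

For $v\in H^{2s}(\R^n)$, the truncated integrals in \eqref{eq:kernel} converge to $Bv$ in $L^2(\R^n)$, because their symbols increase to $|\xi|^{2s}$. Passing to an a.e.\ convergent subsequence, we see that
\begin{equation}\label{eq:zero}
0\le v\in H^{2s}(\R^n)\quad\Longrightarrow\quad Bv=-\mathsf k*v\le0\ \text{ a.e.\ on }\{v=0\}.
\end{equation}

\subsection{Model of computation}\label{sec:model}
In statements about running time, $s$ is a fixed rational number and $\Omega$ is a fixed Lipschitz polytope with rational vertices. An instance consists of an integer $\Lambda$ written in unary, rational numbers $\alpha,\mathfrak a,\mathfrak b$, and an evaluation routine. Given a cube $Q$ and numbers $v$ and $\vartheta>0$, the routine returns the integrals of $a(\cdot,v)$ and $L(\cdot,v)$ over $Q\cap\Omega$ with error at most $\vartheta$. It does so in time polynomial in $\Lambda$, $|v|$, $1/\vartheta$, and the length of its arguments. \emph{Polynomial time} means polynomial in the length of the instance and in the inverse of the requested accuracy.

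\section{The state equation}\label{sec:state}
Assume (A.1) and (B). By the theory of monotone operators,
\[
\mathcal Z:D(A)\to L^2(\Omega),\qquad \mathcal Zu:=Au+a(\cdot,u),
\]
is a bijection. Its inverse $\mathcal S$ is the control to state map. It is Lipschitz from the dual of $\tilde H^s(\Omega)$ into $\tilde H^s(\Omega)$. Hence it turns weak convergence in $L^2(\Omega)$ into strong convergence, and
\begin{equation}\label{eq:lip}
\|\mathcal Sz_1-\mathcal Sz_2\|_s\lesssim\|z_1-z_2\|,\qquad\|\mathcal Sz\|_s\lesssim\|z-a(\cdot,0)\|.
\end{equation}
We also use \cite[Theorem 3.1]{O22}. It applies whenever $a$ is nondecreasing in $u$ and bounded on bounded sets, and so also under (A.1)--(A.2). It states that, for $r>n/2s$ and $z\in L^r(\Omega)$, there is a unique bounded state, and that
\begin{equation}\label{eq:Linf}
\|\mathcal Sz\|_{L^\infty}\lesssim\|z-a(\cdot,0)\|_{L^r}
\end{equation}
with a constant independent of $a$. In particular, there is $C_0=C_0(n,s,\Omega)$ such that
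\begin{equation}\label{eq:C0}
\|(A+c)^{-1}f\|_{L^\infty}\le C_0\|f\|_{L^\infty}\qquad\text{whenever }0\le c\in L^\infty(\Omega).
\end{equation}

The next theorem is the source of all our positive results. Its proof needs no description of $D(A)$. This matters at $s=1/2$, where $D(A)$ is in general not contained in $H^1(\R^n)$.

\begin{theorem}[positive and negative parts]\label{thm:key}
Let $s\le1/2$, $0\le c\in L^\infty(\Omega)$, and $H:=A+c$. If $w\in D(A)$, then $w^\pm\in D(A)$ and
\begin{equation}\label{eq:key}
(Hw^+,Hw^-)\le0.
\end{equation}
Equality holds only if $w^+=0$ or $w^-=0$.
\end{theorem}

\begin{proof}
We first work in the whole space and then penalize the exterior condition.

\step1 Let $0\le V\in L^\infty(\R^n)$ and $v\in H^{2s}(\R^n)$. Since $2s\le1$, we have $v^\pm\in H^{2s}(\R^n)$. For $s=1/2$, $(Bv^+,Bv^-)=(\nabla v^+,\nabla v^-)=0$. For $s<1/2$, the double integral form of the $H^{2s}$ seminorm gives
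\[
(Bv^+,Bv^-)=-C(n,2s)\iint\frac{v^+(x)v^-(y)}{|x-y|^{n+4s}}\dd x\dd y\le0.
\]
By \eqref{eq:zero}, $(Bv^\pm,Vv^\mp)\le0$, and clearly $(Vv^+,Vv^-)=0$. Thus $((B+V)v^+,(B+V)v^-)\le0$, which is equivalent to
\begin{equation}\label{eq:whole}
\|(B+V)|v|\|\le\|(B+V)v\|.
\end{equation}

\step2 For $m\in\mathbb N$, let $V_m:=c$ in $\Omega$ and $V_m:=m$ in $\Omega^c$, and set $H_m:=B+V_m$. By the Sobolev inequality, the form of $H_m$ is coercive on $H^s(\R^n)$, uniformly in $m$. Let $f:=Hw$, extended by zero, and let $w_m:=H_m^{-1}f\in H^{2s}(\R^n)$. Then
\[
\|w_m\|_s^2+m\|w_m\|_{L^2(\Omega^c)}^2\lesssim\|f\|^2.
\]
Every weak limit point of $\{w_m\}$ in $H^s(\R^n)$ therefore lies in $\tilde H^s(\Omega)$ and solves the same equation as $w$. It follows that $w_m\rightharpoonup w$ in $H^s(\R^n)$. By Rellich's theorem and the last estimate, $w_m\to w$ in $L^2(\R^n)$. Consequently, $|w_m|\rightharpoonup|w|$ in $H^s(\R^n)$.

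Put $g_m:=H_m|w_m|$. By \eqref{eq:whole}, $\|g_m\|\le\|f\|$, so $g_m\rightharpoonup g$ in $L^2(\R^n)$ along a subsequence. We pass to the limit in
\[
\mathcal A(|w_m|,\varphi)+(c|w_m|,\varphi)=(g_m,\varphi),\qquad\varphi\in\tilde H^s(\Omega),
\]
and find that $|w|\in D(A)$ and $H|w|=g|_\Omega$. Hence $w^\pm\in D(A)$ and
\[
4(Hw^+,Hw^-)=\|H|w|\|^2-\|Hw\|^2=\|g\|_{L^2(\Omega)}^2-\|f\|^2\le0.
\]

\step3 Suppose that equality holds. Then $\liminf\|g_m\|_{L^2(\Omega)}\ge\|f\|$. Since $\|g_m\|\le\|f\|$, we obtain $g_m\to0$ in $L^2(\Omega^c)$. In $\Omega^c$ we have $H_mw_m=0$, and so $g_m=2H_mw_m^+=2H_mw_m^-$. At each point one of $w_m^\pm$ vanishes. Therefore \eqref{eq:zero} yields
\[
|g_m|\ge2\min\{\mathsf k*w_m^+,\mathsf k*w_m^-\}\qquad\text{a.e.\ in }\Omega^c.
\]
For $x$ in a fixed ball of $\Omega^c$ and $y\in\Omega$, the kernel $\mathsf k(x-y)$ has a positive lower bound. Thus $\min\{\int_\Omega w_m^+,\int_\Omega w_m^-\}\to0$, and one of $w^\pm$ is zero.
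\end{proof}

\section{The optimal control problem}\label{sec:control}
Let $j(z):=J(\mathcal Sz,z)$ and $\Zad:=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$. The functional \eqref{eq:E} is $E=j\circ\mathcal Z$, with domain $D(A)$. In sections \ref{sec:first}--\ref{sec:second} we assume (A.1) and (B), and \emph{optimal} means globally optimal for $j$ on $L^2(\Omega)$.

\subsection{Existence and first order optimality conditions}\label{sec:first}
The adjoint state of a control $z$ with state $u$ is
\[
p(z):=(A+a'(\cdot,u))^{-1}L'(\cdot,u).
\]
By \eqref{eq:C0}, $\|p(z)\|_{L^\infty}\le C_0\sup|L'|$.

\begin{lemma}[basic properties]\label{lem:basic}
Let $s\in(0,1)$ and assume {\rm(A.1)} and {\rm(B)}. For $z,z_0\in L^2(\Omega)$,
\begin{equation}\label{eq:expansion}
\Big|j(z)-j(z_0)-(p(z_0)+\alpha z_0,z-z_0)-\frac\alpha2\|z-z_0\|^2\Big|\le K\|\mathcal Sz-\mathcal Sz_0\|^2.
\end{equation}
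Optimal controls exist, and each satisfies $\alpha\bar z=-p(\bar z)$. If $R\ge C_0\alpha^{-1}\sup|L'|$, then $|\bar z|\le R$, and $j(T_Rz)\le j(z)$ for every $z\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
Let $u,u_0$ be the states and $p_0=p(z_0)$. The state and adjoint equations give
\[
(p_0,z-z_0)=(L'(\cdot,u_0),u-u_0)+\big(p_0,\,a(\cdot,u)-a(\cdot,u_0)-a'(\cdot,u_0)(u-u_0)\big).
\]
Taylor's formula now yields \eqref{eq:expansion}. In particular, $j$ is differentiable on $L^2(\Omega)$, with gradient $p(z)+\alpha z$. It is weakly lower semicontinuous, and $j(z)\ge\frac\alpha2\|z\|^2-K(1+\|z\|)$. So minimizers exist, and the gradient vanishes at them. Finally, at each point $z_\theta$ of the segment from $T_Rz$ to $z$, we have $(p(z_\theta)+\alpha z_\theta)(z-T_Rz)\ge0$ a.e. Hence $j$ is nondecreasing along this segment.
\end{proof}

Thus, bounds with $[-R,R]\subset[\mathfrak a,\mathfrak b]$ change neither the optimal value nor the set of optimal controls.

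\subsection{Order structure of global minimizers}

\begin{theorem}[submodularity]\label{thm:sub}
Let $s\le1/2$ and assume {\rm(A.1)} and {\rm(B)}. If $u,v\in D(A)$, then $u\vee v,u\wedge v\in D(A)$ and
\begin{equation}\label{eq:sub}
E(u\vee v)+E(u\wedge v)\le E(u)+E(v).
\end{equation}
Equality holds only if $u\le v$ a.e.\ or $v\le u$ a.e.
\end{theorem}

\begin{proof}
Let $w:=u-v$, $c:=\int_0^1a'(\cdot,v+\theta w)\dd\theta\in[0,\Lambda]$, and $H:=A+c$. By Theorem \ref{thm:key}, $u\vee v=v+w^+$ and $u\wedge v=v-w^-$ belong to $D(A)$. Since $a(\cdot,u)-a(\cdot,v)=cw$, the corresponding controls are, with $z:=\mathcal Zv$,
\[
\mathcal Z(u\vee v)=z+Hw^+,\qquad\mathcal Z(u\wedge v)=z-Hw^-,\qquad\mathcal Zu=z+Hw^+-Hw^-.
\]
The terms involving $L$ are the same on both sides of \eqref{eq:sub}. Expanding the squares, we obtain
\[
E(u\vee v)+E(u\wedge v)-E(u)-E(v)=\alpha(Hw^+,Hw^-),
\]
and Theorem \ref{thm:key} gives both assertions.
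\end{proof}

\begin{theorem}[ordering and comparison]\label{thm:order}
Let $s\le1/2$ and assume {\rm(A.1)} and {\rm(B)}.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $u_1$ and $u_2$ are optimal states, then $u_1\le u_2$ or $u_2\le u_1$.
\item Let $0\le g\in L^\infty(\Omega)$, $g\not\equiv0$. If $u_1$ is optimal for the integrand $L$ and $u_2$ is optimal for $L-g(x)u$, then $u_1\le u_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat both cases together, with $g=0$ in (a). Let $E_g:=E-(g,\cdot)$. By optimality and \eqref{eq:sub},
\[
E(u_1)+E_g(u_2)\le E(u_1\wedge u_2)+E_g(u_1\vee u_2)\le E(u_1)+E_g(u_2)-(g,(u_1-u_2)^+).
\]
So equality holds in \eqref{eq:sub}, the two states are ordered, and $u_1\vee u_2$ minimizes $E_g$. This proves (a). If $u_2\le u_1$ in (b), then $u_1$ is optimal for both problems. Both adjoint states then equal $-\alpha\mathcal Zu_1$, and subtracting the adjoint equations gives $g=0$, a contradiction.
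\end{proof}

\begin{remark}[symmetry and nonuniqueness]
By (a), an optimal state is determined by its integral. Hence \emph{every} optimal control is invariant under the isometries that preserve $\Omega$, $a$, and $L$. Uniqueness can still fail. Take $a=0$ and $L=\mu\cos u$ with $\mu>\alpha\lambda_1^2$, where $\lambda_1$ is the first eigenvalue of $A$. Then $E$ is even and $0$ is not a minimizer.
\end{remark}

\subsection{Uniqueness and second order optimality conditions}\label{sec:second}
For $t\in\R$ we set $j_t(z):=j(z)-t\int_\Omega\mathcal Sz$ and $E_t:=j_t\circ\mathcal Z$.

\begin{theorem}[global quadratic growth]\label{thm:second}
Let $s\le1/2$ and assume {\rm(A.1)} and {\rm(B)}. For all but countably many $t$, the functional $j_t$ has a unique minimizer $\bar z_t$. Moreover, let $\eta\in(0,1)$. For all $t\in[-1,1]$ outside a set of measure at most $\eta$,
\begin{equation}\label{eq:growth}
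j_t(z)\ge j_t(\bar z_t)+\frac\eta K\|z-\bar z_t\|^2\qquad\forall z\in L^2(\Omega).
\end{equation}
In particular, for a.e.\ $t\in[-1,1]$, the second variation of $j_t$ at $\bar z_t$ is coercive on $L^2(\Omega)$.
\end{theorem}

\begin{proof}
\step1 The function $V(t):=\min j_t$ is finite and concave. If $\bar u$ minimizes $E_t$, then $V(t+\tau)\le V(t)-\tau\int\bar u$ for all $\tau$. At a point where $V$ is differentiable, all optimal states therefore have the integral $-V'(t)$, and they coincide by Theorem \ref{thm:order}(a). This excludes only countably many $t$.

By Lemma \ref{lem:basic} and \eqref{eq:lip}, $V$ is $K$-Lipschitz on $[-3,3]$. So the nonnegative measure $\mathfrak m:=-V''$ has mass at most $K$ on $[-2,2]$. Let $\Theta>0$. By the Vitali covering lemma, every $t\in[-1,1]$ outside a set of measure $K_1/\Theta$ satisfies
\[
\mathfrak m([t-\tau,t+\tau])\le\Theta\tau\qquad\forall\tau\in(0,1].
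\]
Fix such a $t$. Then $V$ is differentiable at $t$. Denoting the optimal pair by $(\bar u,\bar z)$, we have
\begin{equation}\label{eq:V}
V(t+\tau)\ge V(t)-\tau\int\bar u-\Theta\tau^2,\qquad|\tau|\le1.
\end{equation}

\step2 Let $z\in L^2(\Omega)$ and $u=\mathcal Sz$. Put
\[
G:=j_t(z)-V(t),\qquad d:=\|u-\bar u\|_{L^1},\qquad e:=\|z-\bar z\|.
\]
For $0\le\tau\le1$, \eqref{eq:V} gives
\begin{align*}
E_t(u\vee\bar u)&=E_{t+\tau}(u\vee\bar u)+\tau\int u\vee\bar u\ \ge\ V(t)+\tau\int(u-\bar u)^+-\Theta\tau^2,\\
E_t(u\wedge\bar u)&=E_{t-\tau}(u\wedge\bar u)-\tau\int u\wedge\bar u\ \ge\ V(t)+\tau\int(u-\bar u)^--\Theta\tau^2.
\end{align*}
We add these inequalities and use \eqref{eq:sub} to obtain
\begin{equation}\label{eq:Gd}
G\ge\tau d-2\Theta\tau^2,\qquad0\le\tau\le1.
\end{equation}

\step3 Since $L$ is Lipschitz in $u$ and $\|\bar z\|\le K$, we have $G\ge\frac\alpha2e^2-K_2e$. If $e\ge4K_2/\alpha$, then $G\ge\frac\alpha4e^2$ and \eqref{eq:growth} holds. Otherwise $d\le K_3$, by \eqref{eq:lip}. The numbers $K_1,K_2,K_3$ do not depend on $\Theta$, and we choose $\Theta:=\max\{K_1,K_3\}/\eta$. Then $\tau=d/4\Theta$ is admissible in \eqref{eq:Gd}, and $d^2\le8\Theta G$.

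With $\theta=2s/(n+2s)$, the H\"older and Sobolev inequalities and \eqref{eq:lip} give $\|u-\bar u\|\lesssim d^\theta e^{1-\theta}$. By \eqref{eq:expansion} and Young's inequality,
\[
\frac\alpha2e^2\le G+K\|u-\bar u\|^2\le G+\frac\alpha4e^2+Kd^2\le\frac\alpha4e^2+(1+8K\Theta)G.
\]
This proves \eqref{eq:growth}. The last assertion follows because $\eta$ is arbitrary.
\end{proof}

\subsection{Data with polynomial growth}\label{sec:growth}
Under (A.1)--(A.2), the functional $j$ is defined on $L^\infty(\Omega)$, and we take $\mathfrak a,\mathfrak b$ finite.

\begin{proposition}[reduction to bounded derivatives]\label{pro:growth}
Let $s\in(0,1)$ and assume {\rm(A.1)--(A.2)}. There are a number $R\le K$ and data $\hat a,\hat L$, satisfying {\rm(A.1)} and {\rm(B)} with $K$ in place of $\Lambda$, whose reduced cost $\hat\jmath$ has the following properties whenever $[-R,R]\subset[\mathfrak a,\mathfrak b]$.
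\begin{enumerate}[label={\rm(\alph*)}]
\item The problems $\min_{\Zad}j$ and $\min_{L^2(\Omega)}\hat\jmath$ have the same value and the same minimizers, and $j=\hat\jmath$ in an $L^\infty$-neighborhood of each minimizer.
\item If $\hat\jmath(z)\le\min\hat\jmath+1$, then $j(T_Rz)\le\hat\jmath(z)$.
\end{enumerate}
Both properties persist if $g(x)u$, with $\|g\|_{L^\infty}\le\Lambda$, is subtracted from $L$ and from $\hat L$.
\end{proposition}

\begin{proof}
We include the term $-gu$ in all costs. For $M\ge1$, let $\chi_M$ be an odd, piecewise polynomial $C^2$ function with $0\le\chi_M'\le1$ and $|\chi_M''|\le1$, equal to the identity on $[-M,M]$ and constant on $[M+2,\infty)$. Let $j^M$ be the reduced cost for the data $a(x,\chi_M(u))$ and $L(x,\chi_M(u))-gu$. These data satisfy (A.1) and (B) with a constant polynomial in $\Lambda$ and $M$. By uniqueness of states, $j^M(z)=j(z)$ if the state of $z$ for either equation is bounded by $M$.

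By (A.2) and \eqref{eq:lip}, $j^M(0)\le K$ and $j^M(z)\ge\frac\alpha2\|z\|^2-K(1+\|z\|)$, with $K$ independent of $M$. Hence there is $K_0$, independent of $M$, such that $j^M(z)\le j^M(0)+1$ implies $\|z\|\le K_0$.

Fix $r>\max\{2,n/2s\}$ and let $R(m):=2C_0\Lambda^2(3+m)$. If $\|z\|\le K_0$ and $|z|\le R(m)$, then \eqref{eq:Linf} bounds the state of $z$, for any of these equations, by
\[
C\big(\Lambda+K_0^{2/r}R(m)^{1-2/r}\big).
\]
This is sublinear in $m$. We choose $M\le K$ so that it is less than $m$ for all $m\ge M$, and we set $R:=R(M)$ and $\hat\jmath:=j^M$.

Let $\hat\jmath(z)\le\min\hat\jmath+1$. The state of $T_Rz$ has maximum norm less than $M$. So $j=\hat\jmath$ at $T_Rz$ and, by \eqref{eq:C0}, in an $L^\infty$-neighborhood of it. Lemma \ref{lem:basic} gives $\hat\jmath(T_Rz)\le\hat\jmath(z)$, which proves (b). It also shows that the minimizers of $\hat\jmath$ satisfy $z=T_Rz\in\Zad$.

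Conversely, for $M'$ large, $j=j^{M'}$ on $\Zad$. Hence $j$ has minimizers on $\Zad$. Each of them satisfies $\|\bar z\|\le K_0$ and is the pointwise projection of $-p(\bar z)/\alpha$ onto $[\mathfrak a,\mathfrak b]$. With $m:=\|\mathcal S\bar z\|_{L^\infty}$, \eqref{eq:C0} and (A.2) give $|\bar z|\le R(m)$. The choice of $M$ forces $m<M$. Thus $j(\bar z)=\hat\jmath(\bar z)$, and (a) follows.
\end{proof}

From now on, the bounds are called \emph{wide} if $[-R,R]\subset[\mathfrak a,\mathfrak b]$ for this $R$. For wide bounds, the proposition extends three statements to all data satisfying (A.1)--(A.2): Theorem \ref{thm:order} (with $\Lambda\ge\|g\|_{L^\infty}$), uniqueness for all but countably many $t\in[-1,1]$, and coercivity of the second variation for a.e.\ $t\in[-1,1]$. The last one implies the sufficient condition that is assumed in \cite{O22,O23}.

\section{Approximation of the state and adjoint equations}\label{sec:approx}
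In this section $s\le1/2$, and $\gamma\in(0,2s)$ is fixed. We need a scheme that retains the sign structure of Theorem \ref{thm:key}. We use the fractional power of the lattice Laplacian \cite{CRSTV,HZD}.

\subsection{The discrete operator}
For $h\in(0,1]$ and $i\in\mathbb Z^n$, let $Q_i:=hi+[0,h)^n$ and $\mathcal N_h:=\{i:\dist(Q_i,\Omega^c)\ge h\}$. Let $\V_h$ be spanned by the indicator functions of the $Q_i$, $i\in\mathcal N_h$, and let $\Pi_h$ be the $L^2$-projection onto $\V_h$.

The $(2n+1)$-point operator $-\Delta_h$ acts on $L^2(\R^n)$ with symbol $h^{-2}\omega(h\xi)$, where $\omega(\theta):=4\sum_l\sin^2(\theta_l/2)$. We define
\[
B_h:=(-\Delta_h)^s,\qquad A_h:=\Pi_hB_h|_{\V_h},\qquad\|v\|_h^2:=(B_hv,v)\lesssim h^{-2s}\|v\|^2.
\]
Then $B_hv=\sum_{i\in\mathbb Z^n}\mathsf w_iv(\cdot+hi)$, with
\[
\mathsf w_i=h^{-2s}(2\pi)^{-n}\int_{[-\pi,\pi]^n}\omega(\theta)^s\cos(i\cdot\theta)\dd\theta,
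\]
and $A_h$ is the symmetric matrix $(\mathsf w_{i-j})_{i,j\in\mathcal N_h}$.

\begin{lemma}[signs and stability]\label{lem:signs}
Let $s\le1/2$. The off-diagonal entries of $A_h$ and of $A_h^2$ are nonpositive. Moreover, $\|v_h\|\lesssim\|v_h\|_h$ on $\V_h$, and $\|(A_h+c)^{-1}v_h\|_{L^\infty}\lesssim\|v_h\|_{L^\infty}$ for every nonnegative diagonal matrix $c$.
\end{lemma}

\begin{proof}
The operator $e^{t\Delta_h}$ is the convolution with a probability distribution $q_t$ on the lattice. For $0<\sigma<1$,
\[
(-\Delta_h)^\sigma=\frac{\sigma}{\Gamma(1-\sigma)}\int_0^\infty(I-e^{t\Delta_h})\,t^{-1-\sigma}\dd t.
\]
So $(-\Delta_h)^\sigma$ has nonpositive off-diagonal coefficients, and this is also true for $\sigma=1$. We apply this with $\sigma=s$ and $\sigma=2s$. For $i\ne j$ in $\mathcal N_h$, we get $\mathsf w_{i-j}\le0$ and
\[
(A_h^2)_{ij}=\sum_{l\in\mathbb Z^n}\mathsf w_{i-l}\mathsf w_{l-j}-\sum_{l\notin\mathcal N_h}\mathsf w_{i-l}\mathsf w_{l-j}\le0.
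\]
Fourier inversion gives $q_t\lesssim h^nt^{-n/2}$. Hence $\sum_{j\in\mathcal N_h}q_t(i-j)\le1/2$ for $t\ge C$, and the row sums of $A_h$ have a positive lower bound independent of $h$. The two stability estimates follow from this diagonal dominance.
\end{proof}

\subsection{Error estimates}
We use the regularity theorem of Borthagaray and Nochetto \cite[Theorem 1.1]{BN} in the following form. On a bounded Lipschitz domain, for $s\le1/2$ and $\beta<2s$,
\begin{equation}\label{eq:BN}
\|A^{-1}f\|_{H^\beta(\R^n)}\lesssim\|f\|.
\end{equation}

\begin{theorem}[error estimate for the linear problem]\label{thm:linear}
Let $s\le1/2$ and $0<\gamma<2s$. Then $\|A^{-1}f-A_h^{-1}\Pi_hf\|\lesssim h^\gamma\|f\|$ for all $f\in L^2(\Omega)$.
\end{theorem}

\begin{proof}
Let $\|f\|=1$, $u:=A^{-1}f$, $u_h:=A_h^{-1}\Pi_hf$, $w_h:=\Pi_hu$, and $\beta:=s+\gamma/2<2s$.

\step1 On each $Q_i$, $i\in\mathcal N_h$, we apply the fractional Poincar\'e inequality. Every other point $x\in\Omega$ satisfies $|\{y\in\Omega^c:|y-x|\le Ch\}|\gtrsim h^n$, and so
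\[
u(x)^2\lesssim h^{2\beta}\int|u(x)-u(y)|^2|x-y|^{-n-2\beta}\dd y.
\]
Together with \eqref{eq:BN}, this gives
\begin{equation}\label{eq:interp}
\|u-w_h\|\lesssim h^\beta,\qquad\|u-w_h\|_h\lesssim h^{\gamma/2}.
\end{equation}

\step2 Let $v_h\in\V_h$ and $|y|\le h$. Since $v_h$ is piecewise constant and $\omega\lesssim\omega^s$,
\[
\|v_h(\cdot+y)-v_h\|\le\sum_{l=1}^n\|v_h(\cdot+he_l)-v_h\|\lesssim h^s\|v_h\|_h.
\]
Let $\tilde v:=\varrho_h*v_h\in C_0^\infty(\Omega)$. Averaging over $y$, we obtain
\begin{equation}\label{eq:high}
\|v_h-\tilde v\|+\big\|\min\{1,h|\xi|\}\,\hat v_h\big\|\lesssim h^s\|v_h\|_h.
\end{equation}
Let $\tilde\varrho$ be the symbol of the convolution with $\varrho$. Since $(f,\tilde v)=\mathcal A(u,\tilde v)$,
\[
(f,v_h)-(B_hu,v_h)=(f,v_h-\tilde v)+h^{-2s}\int\big(|h\xi|^{2s}\tilde\varrho(h\xi)-\omega(h\xi)^s\big)\hat u\,\overline{\hat v_h}\dd\xi.
\]
The function $|\theta|^{2s}\tilde\varrho(\theta)-\omega(\theta)^s$ is bounded and is $O(|\theta|^{2s+1})$ at the origin. Its modulus is thus at most $C|\theta|^\beta\min\{1,|\theta|\}$. By \eqref{eq:BN} and \eqref{eq:high},
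\[
|(f,v_h)-(B_hu,v_h)|\lesssim(h^s+h^{\beta-s})\|v_h\|_h\lesssim h^{\gamma/2}\|v_h\|_h.
\]
We take $v_h=u_h-w_h$ and use $(B_hu_h,v_h)=(f,v_h)$ and \eqref{eq:interp}. The result is $\|u_h-w_h\|_h\lesssim h^{\gamma/2}$.

\step3 The equations for $u$ and $u_h$ yield the identity
\[
(f,u_h-u)=2(f,w_h-u)+\big(\|u\|_s^2-\|u\|_h^2\big)+\big(\|u\|_h^2-\|w_h\|_h^2\big)+\|u_h-w_h\|_h^2.
\]
The first and last terms are $O(h^\gamma)$ by the previous steps. So is the second, because $0\le|\theta|^{2s}-\omega(\theta)^s\lesssim|\theta|^{2\beta}$. The third equals $2(B_hu,u-w_h)-\|u-w_h\|_h^2$. Since $\omega(\theta)^s\lesssim|\theta|^\beta$, we have $\|B_hu\|\lesssim h^{\beta-2s}$, and this term is $O(h^\gamma)$ too. The operator $A_h^{-1}\Pi_h-A^{-1}$ is self-adjoint, so the bound on its quadratic form is a bound on its norm.
\end{proof}

Assume (A.1) and (B). For $z\in L^2(\Omega)$, the discrete state $u_h=\mathcal S_hz\in\V_h$ and the discrete adjoint state $p_h=p_h(z)\in\V_h$ are defined by
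\[
\mathcal Z_hu_h:=A_hu_h+\Pi_ha(\cdot,u_h)=\Pi_hz,\qquad A_hp_h+\Pi_h(a'(\cdot,u_h)p_h)=\Pi_hL'(\cdot,u_h).
\]
By monotonicity and Lemma \ref{lem:signs}, both are well defined, $\mathcal S_h$ is Lipschitz in $L^2$ uniformly in $h$, and
\begin{equation}\label{eq:discbounds}
\|\mathcal S_hz\|_{L^\infty}\lesssim\|z\|_{L^\infty}+\Lambda,\qquad\|p_h(z)\|_{L^\infty}\lesssim\Lambda.
\end{equation}

\begin{corollary}[state and adjoint errors]\label{cor:errors}
Let $s\le1/2$ and $0<\gamma<2s$, and assume {\rm(A.1)} and {\rm(B)}. For $z\in L^2(\Omega)$,
\[
\|\mathcal Sz-\mathcal S_hz\|+\|p(z)-p_h(z)\|\le Kh^\gamma(1+\|z\|).
\]
\end{corollary}

\begin{proof}
Write $u=\mathcal Sz$ and $p=p(z)$, and set $y_h:=A_h^{-1}\Pi_hAu$ and $r_h:=A_h^{-1}\Pi_hAp$. By Theorem \ref{thm:linear}, $u-y_h$ and $p-r_h$ obey the asserted bound. Omitting the argument $x$, we have
\begin{align*}
A_h(u_h-y_h)+\Pi_h[a(u_h)-a(y_h)]&=\Pi_h[a(u)-a(y_h)],\\
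A_h(p_h-r_h)+\Pi_h[a'(u_h)(p_h-r_h)]&=\Pi_h\big[L'(u_h)-L'(u)+(a'(u)-a'(u_h))p\\
&\qquad\quad+a'(u_h)(p-r_h)\big].
\end{align*}
Test these equations with $u_h-y_h$ and $p_h-r_h$, respectively. The claim follows from $a'\ge0$, Lemma \ref{lem:signs}, (B), and $\|p\|_{L^\infty}\le K$.
\end{proof}

\section{Global solution of the optimal control problem}\label{sec:global}

\subsection{The discrete optimal control problem}
Let $s\le1/2$, assume (A.1) and (B), and put $j_h(z):=J(\mathcal S_hz,z)$ for $z\in L^2(\Omega)$. The proof of \eqref{eq:expansion} applies to $j_h$, with $\mathcal S_h$ and $p_h$ in place of $\mathcal S$ and $p$. The functional $j_h$ has a minimizer $\bar z_h=-p_h(\bar z_h)/\alpha\in\V_h$. By \eqref{eq:discbounds}, its state $\bar u_h$ satisfies $|\bar u_h|\le M_0:=C\Lambda^2$.

We also discretize the \emph{values} of the state. Let $\delta:=h^{4s}$, and let $v_0<\dots<v_m$ be the points of $\delta\mathbb Z\cap[-M_0,M_0]$. The fully discrete problem is
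\begin{equation}\label{eq:discrete}
\min\big\{J(u_h,\mathcal Z_hu_h):\ u_h\in\V_h\text{ takes its values in }\{v_0,\dots,v_m\}\big\}.
\end{equation}
If $u_h^\star$ is a global solution, the computed control is $z_h^\star:=\mathcal Z_hu_h^\star$.

\begin{theorem}[solution by a minimum cut]\label{thm:cut}
Let $s\le1/2$ and assume {\rm(A.1)} and {\rm(B)}. A global solution of \eqref{eq:discrete} is obtained from one minimum cut in a network with at most $Kh^{-n-4s}$ nodes.
\end{theorem}

\begin{proof}
Let $u_i$ be the value of $u_h$ on $Q_i$, and let $a_i(v)$ be the mean of $a(\cdot,v)$ over $Q_i$. Up to terms that depend on at most one $u_i$, the objective is
\[
\alpha h^n\sum_{i\ne j}\Big[\tfrac12(A_h^2)_{ij}u_iu_j+(A_h)_{ij}a_i(u_i)u_j\Big].
\]
For $1\le l\le m$, let $x_{il}=1$ if $u_i\ge v_l$, and $x_{il}=0$ otherwise. The admissible states correspond to the binary vectors with $x_{i,l+1}\le x_{il}$. Every function of one $u_i$ is affine in these variables:
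\[
\varphi(u_i)=\varphi(v_0)+\sum_l\big(\varphi(v_l)-\varphi(v_{l-1})\big)x_{il}.
\]
The coefficients of the $x_{il}$ are nonnegative for $\varphi(v)=v$ and for $\varphi=a_i$. By Lemma \ref{lem:signs}, the objective becomes a quadratic polynomial whose quadratic coefficients are all nonpositive. This remains true after we enforce the constraints by adding the terms $\Theta x_{i,l+1}(1-x_{il})$, where $\Theta$ exceeds the sum of the moduli of all coefficients.

Up to a constant, such a polynomial can be written as
\[
\sum_\nu c_\nu x_\nu+\sum_{\nu\ne\nu'}c_{\nu\nu'}x_\nu(1-x_{\nu'}),\qquad c_{\nu\nu'}\ge0.
\]
As in \cite{PR}, form a network with an arc $\nu\to\nu'$ of capacity $c_{\nu\nu'}$, an arc from $\nu$ to the sink of capacity $c_\nu^+$, and an arc from the source to $\nu$ of capacity $c_\nu^-$. Up to a constant, the polynomial is the capacity of the cut that puts $\{\nu:x_\nu=1\}$ on the side of the source. There are $m\,\#\mathcal N_h+2\le Kh^{-n-4s}$ nodes.
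\end{proof}

\subsection{Error estimates and complexity}

\begin{theorem}[error estimates for global solutions]\label{thm:error}
Let $s\le1/2$ and $0<\gamma<2s$, and assume {\rm(A.1)} and {\rm(B)}. For every $h\in(0,1]$,
\begin{equation}\label{eq:valueerror}
j(z_h^\star)-\min j\le Kh^\gamma,\qquad|j_h(z_h^\star)-\min j|\le Kh^\gamma.
\end{equation}
If $j(z)\ge j(\bar z)+\kappa\|z-\bar z\|^2$ on $L^2(\Omega)$ for some $\kappa\in(0,1]$, then $\|z_h^\star-\bar z\|\le K\kappa^{-1}h^\gamma$. In particular, if the scheme is applied to $j_t$, then
\[
\|z_h^\star-\bar z_t\|\le K\eta^{-1}h^\gamma\qquad\forall h\in(0,1]
\]
for all $t\in[-1,1]$ outside a set of measure at most $\eta$.
\end{theorem}

\begin{proof}
Round the values of $\bar u_h$ towards zero, to multiples of $\delta$. This gives a competitor in \eqref{eq:discrete} whose control differs from $\bar z_h$ by at most $Kh^{-2s}\delta=Kh^{2s}$ in $L^2$. The gradient of $j_h$ vanishes at $\bar z_h$, so \eqref{eq:expansion} for $j_h$ yields
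\[
j_h(z_h^\star)\le\min j_h+Kh^{4s}.
\]
By coercivity, $\|z_h^\star\|\le K$. Let $\bar z$ be an optimal control. The gradient of $j-j_h$ is $p-p_h$. By the mean value theorem and Corollary \ref{cor:errors},
\[
j(z_h^\star)-j(\bar z)\le(j-j_h)(z_h^\star)-(j-j_h)(\bar z)+Kh^{4s}\le Kh^\gamma\|z_h^\star-\bar z\|+Kh^{2\gamma}.
\]
This gives the first estimate in \eqref{eq:valueerror}. The second follows because $|j-j_h|(z_h^\star)\le Kh^\gamma$, again by Corollary \ref{cor:errors}. Under the growth condition, the left-hand side above is at least $\kappa\|z_h^\star-\bar z\|^2$, and we solve the resulting quadratic inequality. Theorem \ref{thm:second} provides $\kappa=\eta/K$.
\end{proof}

\begin{theorem}[polynomial time]\label{thm:poly}
Let $s\le1/2$ and $\Omega$ be as in section \ref{sec:model}, and let $0<\gamma<2s$. Assume {\rm(A.1)--(A.2)} and that the bounds are wide. Given $\epsilon\in(0,1)$, one can compute in polynomial time a number within $\epsilon$ of $\min_{\Zad}j$, and a control $z\in\Zad$ with
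\[
j(z)\le\min_{\Zad}j+\epsilon.
\]
The computation uses one minimum cut in a network with at most $K\epsilon^{-(n+4s)/\gamma}$ nodes.
\end{theorem}

\begin{proof}
Apply Theorems \ref{thm:cut} and \ref{thm:error} to the data $\hat a,\hat L$ of Proposition \ref{pro:growth}, with the largest dyadic $h$ such that $Kh^\gamma\le\epsilon/2$. Return the value of \eqref{eq:discrete} and the control $T_Rz_h^\star$. Proposition \ref{pro:growth} transfers \eqref{eq:valueerror} to the original problem. A minimum cut is found with a number of operations that is cubic in the number of nodes \cite{GT}.

Exact coefficients are not needed. If each capacity is replaced by a nonnegative rational number within $\vartheta$ of it, each cut changes by at most $\vartheta$ times the number of arcs. Also, $\hat\jmath$ is $K$-Lipschitz on the ball $\|z\|\le K$. It therefore suffices to compute the weights $\mathsf w_i$, the cell means, and $z_h^\star$ to a tolerance whose inverse is polynomial in $\Lambda/\epsilon$. Quadrature and the evaluation routine do this in polynomial time.
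\end{proof}

The degree of the polynomial depends on $n$, $s$, $k$, and $\gamma$, but not on the data. We have not tried to make it small.

\section{Sharpness of the results}\label{sec:hard}

\begin{theorem}[NP-hardness]\label{thm:hard}
Let $n\ge2$, and let $s$ and $\Omega$ be as in section \ref{sec:model}. Computing $\min_{\Zad}j$ with error at most $1/8$ is NP-hard in each of the following classes of instances satisfying {\rm(A.1)--(A.2)}:
\begin{enumerate}[label={\rm(\alph*)}]
\item $s>1/2$, the bounds are wide, $a\equiv0$, and $\alpha=1$;
\item $s>1/2$, the bounds are wide, and $L=\frac12(u-u_d)^2$, with $a$, $u_d$, and $\alpha$ as input;
\item $s\in(0,1)$, the rational bounds $\mathfrak a<\mathfrak b$ are arbitrary but fixed, and $a$ is independent of $u$.
\end{enumerate}
\end{theorem}

We reduce from the computation of the independence number $\iota$ of a planar graph, which is NP-hard \cite{GJS}. Let the graph have vertices $1,\dots,N$, none of them isolated, with degrees $d_i$. Its edge set $\mathcal E$ has at most $3N$ elements. In this section $P$ denotes a quantity of the form $CN^C$; in case (c), $C$ may depend on $\mathfrak a$ and $\mathfrak b$. A positive parameter is called \emph{polynomial} if it lies between $1/P$ and $P$.

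The data below are given by explicit formulas, and they satisfy (A.1)--(A.2) with $\Lambda\le P$. They are $P$-Lipschitz in $x$ for bounded $u$, except for jumps across at most $3N$ spheres. The real numbers that enter them are integrals of explicit functions. Quadrature therefore provides the evaluation routine of section \ref{sec:model}.

\subsection{States that encode sets of vertices}
A planar graph has a straight-line drawing with vertices in $\{0,\dots,N\}^2$, which can be found in polynomial time \cite{Schnyder}. Fix a ball $D$ whose concentric double has its closure in $\Omega$. Scale the drawing by a factor proportional to $1/N$ and place it in a plane section of the concentric half of $D$. Let $x_i$ be the vertices and $m_e$ the midpoints of the edges. We call $[x_i,m_e]$, for $i\in e$, a half-edge.

Before scaling, all these points have half-integer coordinates. Two disjoint segments of length $\lesssim N$ with such endpoints are at distance $\gtrsim1/N$. After scaling there is thus $\ell\gtrsim N^{-2}$ with two properties. Disjoint half-edges are at distance at least $\ell$. Each $m_e$ is at distance at least $\ell$ from the vertices and from the other edges.

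Let $\rho\le\ell/10$, $\eta\le1$, and $\lambda$ be polynomial parameters, to be chosen later. Let $y_{ie}$ be the point of $[x_i,m_e]$ at distance $2\rho$ from $m_e$. With $b(x):=((1-|x|^2)^+)^2$, define \emph{bumps} and \emph{wires} by
\[
b_{ie}(x):=b\Big(\frac{x-y_{ie}}\rho\Big),\qquad\psi_{ie}(x):=\Big(\big(1-\rho^{-2}\dist(x,[x_i,y_{ie}])^2\big)^+\Big)^2.
\]
Then $0\le b_{ie}\le\psi_{ie}\le1$. Both functions are $C^{1,1}$, with second derivatives $O(\rho^{-2})$. Hence
\begin{equation}\label{eq:wire}
\|Bb_{ie}\|_{L^\infty}+\|B\psi_{ie}\|_{L^\infty}\lesssim\rho^{-2s}.
\end{equation}
For $\sigma\in\{0,1\}^N$, we set
\[
\phi_i:=\lambda\sum_{e\ni i}(b_{ie}+\eta\psi_{ie}),\qquad\phi:=\sum_i\phi_i,\qquad u_\sigma:=\sum_i\sigma_i\phi_i,\qquad\pi_i:=\frac{\phi_i}{\|\phi_i\|^2}.
\]
For small $\rho$, the $\phi_i$ have disjoint supports in $D$. Therefore $(\pi_i,u_\sigma)=\sigma_i$, and $0\le\pi_i\le P$. The double well
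\[
W(x,u):=\frac{u^2}{1+u^2}\cdot\frac{(u-\phi(x))^2}{1+(u-\phi(x))^2}
\]
vanishes along each $u_\sigma$.

The wires will carry almost no energy. Their purpose is to make all bumps of a vertex switch together. This is the content of the next lemma, a quantitative form of the fact that functions in $W^{s,q}$ cannot jump when $sq>1$.

\begin{lemma}[rigidity]\label{lem:rigid}
Let $s\in(0,1)$ and fix $q>1/s$. For polynomial $\mathsf H$ and $\epsilon$, there is a polynomial $\nu$ with the following property. If $\|u\|\le\mathsf H$, $\int_\Omega W(x,u)\dd x\le\nu$, and
\begin{equation}\label{eq:modulus}
\int_{D\cap(D-y)}|u(x+y)-u(x)|^q\dd x\le\mathsf H^q|y|^{sq}\qquad\forall y\in\R^n,
\end{equation}
then $\|u-u_\sigma\|_{L^1}\le\epsilon$ for some $\sigma\in\{0,1\}^N$.
\end{lemma}

\begin{proof}
Let $0<\theta\le\min\{1,\lambda\eta/10\}$. The set $\mathcal B:=\{x\in\Omega:\dist(u(x),\{0,\phi(x)\})>\theta\}$ has measure at most $4\nu\theta^{-4}$. Each set $U_{ie}:=\{\lambda\eta\psi_{ie}\ge5\theta\}$ is convex and contains the ball of radius $\rho/2$ about $x_i$. We have $\phi\ge5\theta$ on these sets, and $\phi\le60N\theta/\eta$ outside their union.

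Give a point the color $1$ if $u>\phi/2$ there, and the color $0$ otherwise. Fix $U=U_{ie}$, and let $U^0,U^1$ be its two color classes. Outside $\mathcal B$, we have $|u|\le\theta$ on $U^0$, whereas $|u-\phi|\le\theta$ and $u\ge4\theta$ on $U^1$.

For $(x,x')\in U^0\times U^1$, consider the points $x^l:=x+\frac lm(x'-x)\in U$, $0\le l\le m$. Either some $x^l$ lies in $\mathcal B$, or $|u(x^{l+1})-u(x^l)|\ge3\theta$ for some $l$. Each map $(x,x')\mapsto(x^l,x'-x)$ preserves measure. Chebyshev's inequality and \eqref{eq:modulus} thus give
\[
|U^0|\,|U^1|\lesssim m\nu\theta^{-4}+(\mathsf H/\theta)^qm^{1-sq}.
\]
Let $\mathsf z>0$ be less than half the volume of a ball of radius $\rho/2$. Since $sq>1$, we can choose first $m$ and then $\nu$ so that $|U^0||U^1|\le\mathsf z^2$ and $|\mathcal B|\le\mathsf z$. Then each $U_{ie}$ has one color outside a set of measure $\mathsf z$. All sets $U_{ie}$ with the same $i$ contain a common ball of radius $\rho/2$, so this color depends only on $i$. Call it $\sigma_i$.

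Outside a set of measure $(6N+1)\mathsf z$, we now have $|u-u_\sigma|\le\theta+60N\theta/\eta$. On that set we use the Cauchy--Schwarz inequality. Hence $\|u-u_\sigma\|_{L^1}\le P(\theta+\mathsf z^{1/2})$. This is at most $\epsilon$ for polynomial $\theta$ and $\mathsf z$, and then $m$ and $\nu$ are polynomial too.
\end{proof}

\subsection{Wide bounds and $s>1/2$}

\begin{proof}[Proof of Theorem \ref{thm:hard}{\rm(a)}]
\step1 We compute the interaction of the bumps. Let $I(r):=(Bb,Bb(\cdot-re_1))$. For $r>2$ the two supports are disjoint, and \cite[Theorem 2]{MN}, applied with the noninteger order $2s$, gives
\[
I(r)=-C(n,2s)\iint\frac{b(x)\,b(y-re_1)}{|x-y|^{n+4s}}\dd x\dd y.
\]
Since $1<2s<2$, the constant $C(n,2s)$ from \eqref{eq:kernel} is \emph{negative}. Thus $I(4)>0$, and $I(r)\lesssim r^{-n-4s}$ for $r\ge4$.

Put $\lambda^2:=\rho^{4s-n}/I(4)$. Then $\lambda^2(Bb_{ie},Bb_{je'})=I(|y_{ie}-y_{je'}|/\rho)/I(4)$. This equals $1$ for the two bumps of one edge. It is $O((\rho/\ell)^{n+4s})$ for bumps of different edges. Moreover, $\lambda\|Bb_{ie}\|_{L^2(\Omega^c)}\lesssim\rho^{2s+n/2}$, and $\lambda\eta\|A\psi_{ie}\|\lesssim\lambda\eta\rho^{-2s}$ by \eqref{eq:wire}. Choosing first $\rho$ and then $\eta$ small and polynomial, we obtain
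\begin{equation}\label{eq:ising}
\Big|\frac12\|Au_\sigma\|^2-\frac{I(0)}{2I(4)}\sum_id_i\sigma_i-\sum_{\{i,j\}\in\mathcal E}\sigma_i\sigma_j\Big|\le\frac1{16}\qquad\forall\sigma\in\{0,1\}^N.
\end{equation}

\step2 Given weights $t_i\in[0,1]$ and $\mu>0$, define
\[
f:=\sum_i\Big(t_i+\frac{I(0)}{2I(4)}d_i\Big)\pi_i,\qquad L(x,u):=\mu W(x,u)-f(x)u,
\]
and
\[
F(u):=\frac12\|Au\|^2-(f,u),\qquad\mathcal Q(\sigma):=\sum_{\{i,j\}\in\mathcal E}\sigma_i\sigma_j-\sum_it_i\sigma_i.
\]
With $a=0$ and $\alpha=1$, we have $E=F+\mu\int W$. By \eqref{eq:ising}, $|F(u_\sigma)-\mathcal Q(\sigma)|\le1/16$. Hence
\begin{equation}\label{eq:upper}
\min E\le\min\mathcal Q+\tfrac1{16}.
\end{equation}

\step3 Let $\bar u$ minimize $E$. From $E(\bar u)\le E(0)=0$, we get $\|A\bar u\|+\|\bar u\|_s+\mu\int W(x,\bar u)\le P$, with $P$ independent of $\mu$. So \eqref{eq:modulus} holds with $q=2$, which is admissible because $s>1/2$. For any polynomial $\epsilon$, Lemma \ref{lem:rigid} shows that a large polynomial $\mu$ forces $\|w\|_{L^1}\le\epsilon$, where $w:=\bar u-u_\sigma$ for some $\sigma$.

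Let $g:=Bu_\sigma$, so that $\|g\|_{L^\infty}+\|g\|_{H^{2-2s}(\R^n)}\le P$. Let $g_\tau\in C_0^\infty(\Omega)$ be the convolution of $\varrho_\tau$ with the restriction of $g$ to $\{\dist(\cdot,\Omega^c)>\tau\}$. Then
\[
\|g-g_\tau\|_{L^2(\Omega)}\le P(\tau^{2-2s}+\tau^{1/2}),\qquad\|Ag_\tau\|_{L^\infty}\le P\tau^{-2}.
\]
Since $F$ is convex,
\[
F(\bar u)-F(u_\sigma)\ge(g-g_\tau,Aw)+(Ag_\tau-f,w)\ge-P\big(\tau^{2-2s}+\tau^{1/2}+\tau^{-2}\epsilon\big).
\]
We choose polynomial $\tau$, $\epsilon$, and $\mu$, in this order, so that the right-hand side is at least $-1/16$. The choice is uniform in the weights. Thus, for every minimizer $\bar u$, there is $\sigma$ such that
\begin{equation}\label{eq:lower}
\|\bar u-u_\sigma\|_{L^1}\le\epsilon,\qquad\min E\ge F(\bar u)\ge\mathcal Q(\sigma)-\tfrac18.
\end{equation}

\step4 Take all $t_i=1$. If both ends of an edge are selected, deselecting one of them does not increase $\mathcal Q$. So $\min\mathcal Q=-\iota$. By \eqref{eq:upper} and \eqref{eq:lower}, $|\min E+\iota|\le1/8$. The data satisfy (B), so wide bounds do not change the optimal value (Lemma \ref{lem:basic}). An approximation of this value within $1/8$ determines $\iota$.
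\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}{\rm(b)}]
We move the double well from the cost into the state equation. Let $L_0$ be the integrand just constructed, with $\mu$ so large that the bound $\mu\int W\le P$ of step 3 gives $\int W\le\nu/2$. Take $\zeta\in C_0^\infty(\Omega)$ with $0\le\zeta\le1$ and $\|\zeta\|_{C^3}\le P$, equal to $1$ on $D$ and outside a subset of $\Omega$ of measure $\nu/2$. Since $0\le W\le1$, the proof of (a) applies to
\[
E_0(u):=\frac12\|Au\|^2+\int_\Omega\zeta L_0(x,u)\dd x
\]
and gives $|\min E_0+\iota|\le1/8$.

Let $\Lambda_0\le P$ be a bound for $|L_0'|$. Then $\mathsf a(x,u):=L_0(x,u)+\Lambda_0u$ is nondecreasing in $u$, and $|\mathsf a(x,u)|\le2\Lambda_0|u|$. For $\alpha\ge1$, set
\[
a(x,u):=\alpha\zeta(x)+\alpha^{-1}\mathsf a(x,u),\qquad u_d:=\alpha^2A\zeta+\alpha\Lambda_0\zeta,\qquad L:=\tfrac12(u-u_d)^2.
\]
When we expand the squares in $E$, the terms $\alpha^2(A\zeta,u)$ and $\alpha\Lambda_0(\zeta,u)$ cancel. With the explicit constant $c_\star:=\frac1{2\alpha}\|u_d\|^2+\frac{\alpha^2}2\|\zeta\|^2$, what remains is
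\[
\alpha^{-1}E(u)-c_\star=\frac1{2\alpha}\|u\|^2+\frac12\|Au+\alpha^{-1}\mathsf a(\cdot,u)\|^2+\int_\Omega\zeta L_0(x,u)\dd x.
\]
The right-hand side differs from $E_0(u)$ by at most $P\alpha^{-1}\|Au\|^2$. For large polynomial $\alpha$, both functionals vanish at $0$ and are at least $\frac14\|Au\|^2-P\|Au\|$. Their infima are thus taken over $\|Au\|\le P$, with $P$ independent of $\alpha$. Increasing $\alpha$, we make these infima differ by at most $1/8$. Hence $|\alpha^{-1}\inf E-c_\star+\iota|\le1/4$.

Since $a$ is Lipschitz in $u$, $j$ is continuous on $L^2(\Omega)$, and $\inf E=\inf_{L^\infty(\Omega)}j$. By Proposition \ref{pro:growth}, this is the optimal value for any wide bounds. An approximation of it within $1/8$, together with one of $c_\star$ within $1/16$, determines $\iota$.
\end{proof}

\subsection{Fixed bounds}
For $s\le1/2$ the bumps no longer repel each other. The control bounds take over this role, and they also provide the regularity that Lemma \ref{lem:rigid} needs.

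\begin{proof}[Proof of Theorem \ref{thm:hard}{\rm(c)}]
\step1 Fix $\alpha$ so that $\frac\alpha2\|z\|^2\le1/16$ on $\Zad$. The function $Bb$ is radial, $|Bb(x)|\lesssim(1+|x|)^{-n-2s}$, and $Bb$ is continuous and negative for $|x|>1$. Put $k_0:=-Bb(2e_1)>0$. Fix $\kappa\in(0,1)$ such that $|Bb(x)+k_0|\le k_0/10$ whenever $||x|-2|\le\kappa$. Let
\[
C_1:=2\|Bb\|_{L^\infty}+k_0\ge3k_0,\qquad0<\lambda_0\le\frac{\mathfrak b-\mathfrak a}{2C_1},\qquad\lambda:=\lambda_0\rho^{2s},
\]
with $\lambda_0$ fixed. Then $\lambda Bb_{ie}=\lambda_0(Bb)((\cdot-y_{ie})/\rho)$.

A point is at distance less than $\ell/2$ from at most one midpoint. The bumps of all other edges and all the wires contribute at most $C\lambda_0N((\rho/\ell)^{n+2s}+\eta)$ to $|Au_\sigma|$ at that point. We choose $\rho$ and $\eta$ so that this is at most $\lambda_0k_0/10$. Let $D_e$ be the ball of radius $\kappa\rho$ about $m_e$. For every $\sigma$ and every $e=\{i,j\}\in\mathcal E$,
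\begin{equation}\label{eq:hardcore}
\|Au_\sigma\|_{L^\infty}\le\frac{\mathfrak b-\mathfrak a}2,\qquad|Au_\sigma+\lambda_0k_0(\sigma_i+\sigma_j)|\le\tfrac3{10}\lambda_0k_0\quad\text{on }D_e.
\end{equation}
Define $a(x):=\mathfrak a+\frac32\lambda_0k_0$ on the balls $D_e$, and $a(x):=\frac12(\mathfrak a+\mathfrak b)$ elsewhere. Let $z_\sigma:=Au_\sigma+a$. By \eqref{eq:hardcore}, $z_\sigma\in\Zad$ if $\sigma$ describes an independent set. If $\sigma_i=\sigma_j=1$ for an edge $e=\{i,j\}$, then $z_\sigma\le\mathfrak a-\lambda_0k_0/5$ on $D_e$.

\step2 Let $f:=\sum_i\pi_i$ and $L:=\mu W-fu$. A maximum independent set gives $\min_{\Zad}j\le-\iota+1/16$. Let $(\bar u,\bar z)$ be a minimizing pair. We have $\|A\bar u\|_{L^\infty}+\|\bar u\|_{L^\infty}\le C$, by \eqref{eq:C0}. The interior estimate \cite[Proposition 2.3]{RS} bounds the $C^s$ norm of a smooth function $v$ on a ball by $C$ times the sum of $\|v\|_{L^\infty(\R^n)}$ and the maximum of $|(-\Delta)^sv|$ on the doubled ball. Applied to mollifications of $\bar u$, it gives $\|\bar u\|_{C^s(D)}\le C$. So \eqref{eq:modulus} holds with $q=2/s$. Also, $\mu\int W(x,\bar u)\le P$. For any polynomial $\epsilon$ and a large polynomial $\mu$, Lemma \ref{lem:rigid} yields $\sigma$ with $\|\bar u-u_\sigma\|_{L^1}\le\epsilon$.

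Suppose that $\sigma_i=\sigma_j=1$ for an edge $e=\{i,j\}$, and let $\varphi:=b((\cdot-m_e)/(\kappa\rho))$. Since $\bar z\ge\mathfrak a$,
\[
\rho^n\lesssim(\bar z-z_\sigma,\varphi)=(\bar u-u_\sigma,A\varphi)\lesssim\rho^{-2s}\epsilon.
\]
This is impossible for a small polynomial $\epsilon$. So $\sigma$ describes an independent set, and
\[
j(\bar z)\ge-(f,\bar u)\ge-\iota-P\epsilon\ge-\iota-\tfrac18
\]
if $\epsilon$ is small enough. Thus $|\min_{\Zad}j+\iota|\le1/8$, which completes the reduction.
\end{proof}

\subsection{Loss of ordering}
The same construction shows, without any hypothesis from complexity theory, that Theorem \ref{thm:order}(a) is sharp.

\begin{theorem}[unordered optimal states]\label{thm:unordered}
Let $n\ge2$, let $\Omega$ be a bounded Lipschitz domain, and let $s\in(1/2,1)$. There are data satisfying {\rm(A.1)} and {\rm(B)} with two optimal states whose difference changes sign.
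\end{theorem}

\begin{proof}
The estimates \eqref{eq:upper} and \eqref{eq:lower} hold for every such $s$ and $\Omega$. We apply them to the graph with a single edge, with weights $t_1=\frac12+t$ and $t_2=\frac12-t$, where $|t|\le1/4$. We take $\epsilon$ so small that $2\epsilon\|\pi_i\|_{L^\infty}<1$ for $i=1,2$. Here
\[
\mathcal Q(0,0)=\mathcal Q(1,1)=0,\qquad\mathcal Q(1,0)=-\tfrac12-t,\qquad\mathcal Q(0,1)=-\tfrac12+t.
\]
The vector $\sigma$ in \eqref{eq:lower} satisfies $\mathcal Q(\sigma)\le\min\mathcal Q+3/16$. So every optimal state is within $\epsilon$ of $\phi_1$ or of $\phi_2$ in $L^1(\Omega)$.

Let $\mathcal T_i$ be the set of those $t$ for which some optimal state is within $\epsilon$ of $\phi_i$. These two sets cover $[-\frac14,\frac14]$, with $\frac14\in\mathcal T_1$ and $-\frac14\in\mathcal T_2$. They are closed. Indeed, the optimal states are bounded in $D(A)$, hence precompact in $L^2(\Omega)$, and their limits are optimal by lower semicontinuity. By connectedness, some $t$ belongs to both sets. The corresponding optimal states $u_1,u_2$ satisfy $(\pi_1,u_1-u_2)>0>(\pi_2,u_1-u_2)$. Since $\pi_1,\pi_2\ge0$, the difference $u_1-u_2$ changes sign.
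\end{proof}

\end{document}
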